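# On the Number of Cut Points Needed by Naïve Bayes in Continuous Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naïve Bayesian classifiers often handle a continuous attribute by dividing its range into a few intervals. Elomaa and Rousu proved that error-minimizing cut points can be found among the segment borders. They asked whether a smaller candidate set can be identified efficiently when there are several attributes.

A sample of $N$ examples from overlapping classes has $\Theta(N)$ segment borders. We show that, with high probability, $N^{1/3}(\log N)^{O(1)}$ of them suffice for every fixed number of intervals and classes. This holds whenever the square roots of the class posteriors have bounded variation, as they do for Gaussian classes. The retained points always contain an exactly optimal discretization, whatever the other attributes are.

These points can be found in linear expected time after sorting, without inspecting the other attributes. The exponent $1/3$ is optimal for preprocessing of this kind.

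## 1 Introduction

Naïve Bayes is simple to train once its attributes are discrete. Choosing the discretization is harder, because the value of a cut point on one attribute depends on all the others. Exact methods search through combinations of cut points, so their cost is governed by the number of candidates.

Elomaa and Rousu [4, Theorem 2] showed that the search can be confined to *segment borders*, where the relative class distribution changes. They also asked whether some of these borders can be discarded efficiently. The test that they considered involves exponentially many value combinations of the other attributes, and they judged a linear-time method difficult to obtain. The question matters because, when classes overlap, a constant fraction of all possible cut points are segment borders.

In this paper we give such a method for discretizations with at most $k$ intervals per attribute. It never loses the optimum. On random samples it runs in linear expected time and retains $N^{1/3}(\log N)^{O(1)}$ points. Neither $k$ nor the number of classes affects the exponent $1/3$, which is best possible. Consequently, exact multivariate search with a fixed total of $K$ cut points examines $N^{K/3+o(1)}$ discretizations instead of $\Theta(N^K)$.

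Sect. 2 defines the error and the sampling model, and Sect. 3 reviews earlier ways of reducing the candidates. Sect. 4 contains the results, the main one being Theorem 3. Sect. 5 discusses their limits.

## 2 Naïve Bayes

Consider $N$ examples with $n$ attributes and $m$ classes, and let $\widehat P$ denote the estimates obtained from sample frequencies. A discretization divides the input space into products $V_1\times\cdots\times V_n$ of intervals. In each product Naïve Bayes predicts the class of greatest estimated probability. Its error is

$$\mathrm{Err}=1-\sum_{V_1\times\cdots\times V_n}\max_c\ \widehat P(c)\prod_{i=1}^n\widehat P(V_i\mid c).$$

This is the quantity minimized in [4, Theorem 2], summed over the values of the other attributes. As in that theorem, error is measured under the fitted model.

Fix the discretization of all attributes but one, and let $T$ range over the products of their intervals. If $v(V)$ is the vector of class counts in an interval $V$ of the remaining attribute, then

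$$\mathrm{Err}=1-\frac1N\sum_V f(v(V)),\qquad f(v)=\sum_T\max_c\ v_c\,\widehat P(T\mid c).\tag{1}$$

The function $f$ is convex and $f(0)=0$.

We assume that the examples are drawn independently from one distribution. A continuous attribute $A$ is *tame* if its distribution has no atoms and every function $x\mapsto\sqrt{\Pr(c\mid A=x)}$ has bounded variation. The latter condition holds whenever each posterior has finitely many monotone pieces, in particular for Gaussian classes. The attributes need not be conditionally independent. Throughout, the sample values of a continuous attribute are distinct, which holds with probability one in this model.

## 3 Candidate Cut Points of Continuous Attributes

Fayyad and Irani [5] showed that entropy minimization need not cut inside a class-uniform interval. Elomaa and Rousu extended this to segments [2] and to Naïve Bayes [4], and studied when segment borders are also necessary [3]. For distinct attribute values, the segment borders are the places where the class changes in the sorted sample.

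Another line of work uses the fact that a convex function on a polytope is maximized at a vertex. Fukuda et al. [6] and Mampaey et al. [12] apply it to class counts in binary splitting, and Hwang, Onn, and Rothblum [8] apply it to general partition problems. Our Theorem 1 is an instance of this principle.

For one cut point, the relevant polytope is the convex hull of the cumulative class counts. With two classes it has $O(N^{2/3})$ vertices; see Tatti [17]. Hulls of random walks have polylogarithmically many vertices in expectation [1,9], which has been exploited in change point detection [14,15]. The order $N^{1/3}$ is familiar from concave majorants of processes with curved drift [7].

These bounds concern a single cut. With several cuts, one can require each cut to be a hull vertex between its two neighbors, which is essentially Tatti's pruning condition [16]. However, the two ends of any maximal class-uniform interval pass this test together. Thus, for three intervals, the test alone eliminates no segment border. We get past this obstacle by moving whole groups of nearby cuts to distant places in the sample.

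Exact algorithms are also known for separating two planar point sets by axis-parallel lines [10,11]. They concern consistency with the sample, which is a different objective from (1).

## 4 Cut Points of Naïve Bayes

We first define the candidates and show that they preserve the optimum. We then count them, beginning with a constant class distribution, and finally prove a lower bound. The numbers $k\ge2$ and $m$ are fixed, and $r=k-1$.

### 4.1 Extreme Borders in $k$-Interval Discretization

Sort the examples by the attribute under consideration. *Position* $t\in\{0,\ldots,N\}$ follows the first $t$ examples, whose class count vector is denoted by $P_t$. The *stretch* $[x,y]$ consists of the positions $x,\ldots,y$ and the $y-x$ examples between them.

A *tuple* in $[x,y]$ is a sequence $x\le t_1\le\cdots\le t_j\le y$ with $1\le j\le r$. It is represented by the point $(P_{t_1},\ldots,P_{t_j})$. The tuple is *extreme* if its point is a vertex of the convex hull of the points of all tuples of that length in $[x,y]$. Equivalently, it is the unique maximizer of some linear function of these points. Let $X[x,y]$ be the set of positions that occur in extreme tuples. We call them *extreme borders*.

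**Lemma 1.** *If $[x',y']\subseteq[x,y]$, then $X[x,y]\cap[x',y']\subseteq X[x',y']$. Every member of $X[x,y]$ other than $x$ and $y$ is a segment border.*

*Proof.* The entries of a tuple that lie in $[x',y']$ can be replaced by any equally long tuple in $[x',y']$ without violating the order. If their point is a convex combination of other such points, the whole tuple is therefore not extreme.

Suppose that the examples on both sides of $t$ have the same class. Moving all entries equal to $t$ to $t-1$, or all of them to $t+1$, gives two tuples whose points have the original point as their midpoint. ∎

**Theorem 1.** *Consider any discretization with at most $k$ intervals per continuous attribute. There is one with no greater error and no more intervals on any attribute, in which all cut points of every continuous attribute belong to its set $X[0,N]$.*

*Proof.* Let one attribute have $j$ cut points. The sum in (1) is a convex function of $(P_{t_1},\ldots,P_{t_j})$, with empty intervals contributing zero. Hence it is maximized by an extreme tuple. Substitute this tuple and discard empty intervals. Then treat the other attributes in turn. Since $X[0,N]$ depends only on the sorted labels of its own attribute, later substitutions do not affect earlier ones. ∎

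### 4.2 Extreme Borders under a Constant Class Distribution

Here the labels are independent with a common distribution $p=(p_1,\ldots,p_m)$. We call such a label sequence a *random word*. Let $M$ be a sufficiently large upper bound on its length, and put $L=\ln^2M$.

We write $\tilde O(1)$ for a quantity bounded by a fixed power of $L$. *With high probability* means with probability $1-e^{-\Omega(L)}$, which permits union bounds over polynomially many events. All implied constants in this subsection depend only on $k$ and $m$, and not on $p$.

A word is *regular* if the count vector $v$ of each of its stretches satisfies

$$|v_c-p_cd|\le L\sqrt{p_cd+1}\qquad\text{for all }c,\tag{2}$$

where $d$ is the length of the stretch. By Bernstein's inequality, a random word is regular with high probability.

The first lemma shows that a random walk has few approximate maxima.

**Lemma 2.** *Let $1\le H\le M$. Let $U_0=0,U_1,\ldots$ be a random walk whose independent, identically distributed steps $\xi_j$ have mean zero and variance at least $1/2$, with $\mathbf E\max_{j\le H}\xi_j^2\le L^3$. Call $i\ge H$ a peak if*

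$$U_{i+j}-U_i\le L^2+\sqrt{|j|}/L\qquad\text{for all }|j|\le H.$$

*With high probability, a given set of $H$ consecutive indices contains $\tilde O(1)$ peaks.*

*Proof.* Let $T$ be the first $j$ with $U_j>L^2+\sqrt j/L$, or $H$ if this is earlier. Put $B=\max_{j\le H}|\xi_j|$ and $b=\mathbf E|U_T|$. Optional stopping gives $\mathbf EU_T=0$, so

$$b=2\,\mathbf EU_T^+\le2\bigl(L^2+\mathbf E\sqrt T/L+\mathbf EB\bigr).\tag{3}$$

For $1\le g\le H$, let $T'$ be the earlier of $T$ and the first $j$ with $|U_j|\ge\sqrt g$. Since $|U_j|$ is a submartingale, $\mathbf E|U_{T'}|\le b$. From $|U_{T'}|\le\sqrt g+B$ we get $U_{T'}^2\le2\sqrt g\,|U_{T'}|+4B^2$. Wald's identity gives $\mathbf ET'\le2\,\mathbf EU_{T'}^2$. Therefore

$$\Pr(T\ge g)\le\Pr\bigl(|U_{T'}|\ge\sqrt g\bigr)+\Pr(T'\ge g)\le\frac{5b+8L^3}{\sqrt g}.$$

It follows that $\mathbf E\sqrt T\le(5b+8L^3)(1+\ln M)$. Substituting in (3) yields $b\le L^3$ for large $M$. Hence, for $0\le g\le H$, the walk stays below the barrier for $g$ steps with probability at most $L^4/\sqrt{g+1}$. The same holds for the walk read backwards.

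Consider indices $i_1<\cdots<i_q$ in the given set, with gaps $d_1,\ldots,d_{q-1}$. If all are peaks, the barrier condition holds for $H$ steps before $i_1$, for $H$ steps after $i_q$, and for $\lfloor d_j/2\rfloor$ steps from each end of each gap. These conditions involve disjoint steps. Their joint probability is thus at most

$$\frac{L^8}{H}\prod_{j=1}^{q-1}\frac{2L^8}{d_j}.$$

Summing over $i_1$ and the gaps shows that the number $Y$ of peaks satisfies $\mathbf E\binom Yq\le L^{9q}$. With $q=\lceil L\rceil$ and $y=\lceil3qL^9\rceil$ we obtain $\Pr(Y\ge y)\le(qL^9/y)^q\le3^{-q}$. ∎

Next we classify groups of nearby cuts. Fix a power of two $\rho\le2M$ and a sufficiently large absolute constant $C_0$, and put

$$\delta=L^{-3},\qquad\varepsilon=\delta/(3r),\qquad\theta=L^{-7}.$$

A *pattern* is a tuple $s_0\le\cdots\le s_h$, where $0\le h<r$, with $s_h-s_0\le2\rho$. Its *profile* is $(v_1,\ldots,v_h)$, where $v_j=P_{s_j}-P_{s_{j-1}}$. The *scale* $g_j$ of its $j$th interval is the power of two with $2g_j\le s_j-s_{j-1}<4g_j$. Intervals of length at most one have scale zero.

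Class $c$ is *dense* at scale $g$ if $\delta gp_c\ge C_0$, and *sparse* otherwise. Let $K(g)$ be the set of vectors $w$ that vanish on the sparse classes and can be written on the dense ones as

$$w_c=\lambda p_c+z_c,\qquad|\lambda|\le g,\quad|z_c|\le\sqrt{gp_c}.$$

This is a symmetric convex body in the dense coordinates.

In a regular word, each sparse count of $v_j$ is $O(1/\delta)$, and the dense part of $v_j$ lies in $3LK(g_j)$. By the usual volume argument, the latter set can be partitioned into $O(L/\varepsilon)^m$ parts, each contained in a translate of $(\varepsilon/2)K(g_j)$.

The *type* of such a profile, and of its pattern, records $h$, the scales, the exact sparse counts, and these parts. There are $\tilde O(1)$ types. Two profiles of the same type satisfy $v_j-v_j'\in\varepsilon K(g_j)$ for all $j$. Let $\pi_\tau$ be the probability that a random word of length $3\rho$ is regular and contains a pattern of type $\tau$.

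The following lemma says that, for every linear objective, patterns at least as good as a given one are nearly as common as its type.

**Lemma 3.** *For every type $\tau$ there are $O(1)$ sets of profiles, called moves, with the following properties.*

*(a) For every profile $v$ of type $\tau$ and all $a_1,\ldots,a_h\in\mathbb R^m$, some move contains only profiles $v'$ with $\sum_ia_i\cdot v_i'\ge\sum_ia_i\cdot v_i$.*

*(b) For every move, a random word of length $8\rho$ contains a pattern with its profile in that move with probability $\Omega(\theta\pi_\tau)$.*

*Proof.* The first move consists of the profiles of type $\tau$, and it clearly satisfies (b).

To define the others, fix a profile $v^\circ$ of type $\tau$. Choose an interval $j$ that has a dense class, a sign $\sigma_0$, and a sign $\sigma_c$ for each of its dense classes. The corresponding move consists of the profiles $v'$ with

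$$v_i'-v_i^\circ\in2\varepsilon K(g_i)\quad(i\ne j),\qquad v_j'-v_j^\circ-w\in2\varepsilon K(g_j)$$

for some $w$ that vanishes on the sparse classes of interval $j$ and, on its dense classes, satisfies

$$\sigma_c\,(w_c-\sigma_0\delta g_jp_c)\ge\sqrt{\delta g_jp_c}.\tag{4}$$

To prove (a), note that the maximum of $a_i\cdot z$ over $z\in K(g_i)$ is

$$\Phi_i=g_i\Bigl|\sum_ca_{ic}p_c\Bigr|+\sum_c|a_{ic}|\sqrt{g_ip_c},$$

where the sums are over the dense classes. Choose $j$ with the largest $\Phi_j$. If $\Phi_j=0$, the first move serves. Otherwise let $\sigma_0$ be the sign of $\sum_ca_{jc}p_c$ and $\sigma_c$ the sign of $a_{jc}$, with zero given either sign. Then (4) gives $a_j\cdot w\ge\delta\Phi_j$. The remaining differences from $v$ lie in the sets $3\varepsilon K(g_i)$ and cost at most $3r\varepsilon\Phi_j=\delta\Phi_j$. This proves (a).

To prove (b), put $g=g_j$ and edit a random word of length $3\rho$ as follows. Divide it into *cells* of $g$ examples, and make each cell *active* independently with probability $\theta$.

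- If $\sigma_0=1$, append to every active cell a fresh random word whose length is Poisson with mean $\delta g$.
- If $\sigma_0=-1$, delete every example of an active cell independently with probability $\delta$.

Finally, truncate the result or extend it with fresh labels to length $8\rho$. The places of the edits do not depend on the labels, so the result is again a random word. It therefore suffices to fix a regular word containing a pattern of type $\tau$, and to show that the edited pattern belongs to the move with probability $\Omega(\theta)$.

Interval $j$ contains a whole cell $Q$. Condition on $Q$ being active, and let $w$ be the change in its count vector. The coordinates of $w$ are independent. For a dense class put $\mu=\delta gp_c\ge C_0$. Then $\sigma_0w_c$ is Poisson or binomial. By (2), its mean is $\mu+o(\sqrt\mu)$ and its variance is $(1+o(1))\mu$. The Berry–Esseen theorem shows that (4) holds with probability $\Omega(1)$.

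For a sparse class, $Q$ contains $O(1/\delta)$ examples, and the mean number inserted is below $C_0$. Thus $w_c=0$ with probability $\Omega(1)$. Altogether $w$ has the required form with probability $\Omega(1)$.

It remains to show that the other edits are harmless with probability $1-o(1)$. The at most $r$ cells with a cut in their interior are all inactive with probability $1-O(\theta)$. The expected total inserted length is at most $3\delta\rho$, so truncation occurs with probability $O(\delta)$.

Consider the whole cells $Q'\ne Q$ of interval $i$. Their union consists of at most two stretches, of total length $d\le4g_i$. Let $A_{Q'}$ indicate that $Q'$ is active, and let $D_{Q'c}$ be the number of examples of class $c$ inserted or deleted if it is. The resulting change in that class count is $\sigma_0(\lambda p_c+z_c)$, where

$$\lambda=\delta g\sum_{Q'}A_{Q'},\qquad z_c=\sum_{Q'}A_{Q'}(D_{Q'c}-\delta gp_c).$$

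We have $\mathbf E\lambda\le4\theta g_i$. If $c$ is sparse at scale $g_i$, the expected number of its examples inserted or deleted is $O(\theta)$. If it is dense, we claim that

$$\mathbf Ez_c^2=O(\theta g_ip_c).\tag{5}$$

For insertion the left side equals $\theta\delta dp_c$. For deletion, write the number of examples of class $c$ in $Q'$ as $gp_c+e_{Q'}$. By (2), their total number is $O(g_ip_c)$, and

$$|\mathbf Ez_c|=O\bigl(\theta\delta L\sqrt{g_ip_c}\bigr),\qquad\operatorname{Var}z_c\le O(\theta\delta g_ip_c)+\theta\delta^2\sum_{Q'}e_{Q'}^2.$$

If $gp_c\ge1$, then $e_{Q'}^2\le2L^2gp_c$. Otherwise $|e_{Q'}|\le2L$ and $\sum_{Q'}|e_{Q'}|=O(g_ip_c)$. In both cases $\sum_{Q'}e_{Q'}^2=O(L^2g_ip_c)$, which proves (5).

By Markov's inequality, the change caused by these cells lies in $\varepsilon K(g_i)$ for every $i$, except with probability $O(\theta/\varepsilon^2)=o(1)$. The original profile differs from $v^\circ$ by an element of $\varepsilon K(g_i)$ in each interval, so (b) follows. ∎

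A *$\rho$-block* is a set of positions $[i\rho,(i+1)\rho)$. Call an entry $t$ of an extreme tuple of the whole word *$(\rho,R)$-isolated* if both ends of the word are farther than $R/2$ from $t$, and no entry of the tuple is at a distance in $(\rho,R/2]$ from $t$.

**Lemma 4.** *Let $\rho\le R\le2M$ be powers of two with $\rho p_c\ge1$ for all $c$. With high probability, every $R$-block contains only $\tilde O(1)$ $\rho$-blocks that hold a $(\rho,R)$-isolated entry.*

*Proof.* We may assume $R\ge4\rho$. Suppose that the word is regular. The entries within distance $\rho$ of an isolated entry $t$ form a pattern $s_0\le\cdots\le s_h$. It lies in the stretch formed by the $\rho$-block of $t$ and its two neighbors. There are $\tilde O(1)$ types, so it suffices to treat one type $\tau$ with $\pi_\tau>0$.

Let $S$ be the least power of two with $S\ge8\rho L/(\theta\pi_\tau)$. The following hold with high probability.

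1. Every $S$-block lying within the word contains a pattern from every move of $\tau$, where we include the right end of the block. Indeed, it contains at least $L/(\theta\pi_\tau)$ disjoint words of length $8\rho$, to which Lemma 3(b) applies independently.
2. Every $S$-block contains at most $L^9$ $\rho$-blocks that, together with their two neighbors, form a regular word containing type $\tau$. Indeed, the expected number is at most $16L^8$, and the indicators split into three independent families, to which Chernoff's bound applies.

By property 2, it is enough to show that only $\tilde O(1)$ $S$-blocks meeting a given $R$-block can contain $t$. This is immediate if $S>R/L^5$, so assume $S\le R/L^5$.

Take a linear function that is uniquely maximized by the extreme tuple. The contribution of the pattern to it can be written as

$$u\cdot P_{s_0}+\sum_{i=1}^ha_i\cdot v_i.$$

The pattern may be replaced by any equally long one within distance $R/2$ of $t$. By Lemma 3(a) and property 1, every $S$-block in this range offers a replacement $s'$ that does not decrease the second term. Consequently

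$$u\cdot P_{s_0'}\le u\cdot P_{s_0}.\tag{6}$$

Uniqueness of the maximizer gives $u\ne0$. Normalize it to $\|u\|_p=1$, where $\|u\|_p^2=\sum_cp_cu_c^2$.

Put $Z_x=P_x-xp$. For any vector $u'$, (2) gives

$$|u'\cdot(Z_y-Z_x)|\le\|u'\|_p\,L\sqrt{2mD}\qquad\text{if }D\ge\max(S,|y-x|).\tag{7}$$

Apply (6) and (7) to blocks at distance about $R/4$ on both sides of $t$. This yields $|u\cdot p|=O(L/\sqrt R)$.

Let $t$ lie in the $i$th $S$-block, and put $H=\lfloor R/(L^5S)\rfloor$. For $|j|\le H$, applying (6) to block $i+j$ and using (7) gives

$$\frac{u\cdot(Z_{(i+j)S}-Z_{iS})}{\sqrt S}\le O(L)+O\bigl(L|j|\sqrt{S/R}\bigr)\le O(L)+O(L^{-3/2})\sqrt{|j|}.$$

Fix in advance an $L^{-3}$-net of size $\tilde O(1)$ on the unit sphere of $\|\cdot\|_p$, and let $\hat u$ be a net point nearest to $u$. By (7), replacing $u$ with $\hat u$ adds $O(L^{-2})\sqrt{|j|}$ to the bound. Thus $i$ is a peak of the walk $U_j=\hat u\cdot Z_{jS}/\sqrt S$. Moreover $|\hat u\cdot p|\le1/2$, since $R\ge L^5$.

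Lemma 2 applies to every fixed net point with $|\hat u\cdot p|\le1/2$. The steps have mean zero and variance $1-(\hat u\cdot p)^2$. Their absolute values are at most $L\sqrt{2m}$ in a regular word and at most $mM$ always, which gives the moment condition. An $R$-block is covered by $O(L^5)$ groups of $H$ consecutive $S$-blocks. A union bound over the groups and net points completes the proof. ∎

**Theorem 2.** *For every class distribution $p$, a random word of length at most $M$ has $\tilde O(1)$ extreme borders with high probability.*

*Proof.* We use induction on $m$. For $m=1$ only the ends of the word can be extreme, by Lemma 1. Let $m\ge2$, and let $p_m$ be the smallest probability.

First suppose $p_m\ge1/M$, and let $\rho_0$ be the least power of two with $\rho_0p_m\ge1$. For a power of two $\rho\in[\rho_0,2M]$, let $B_j(\rho)$ be the set of $\rho$-blocks containing an entry $t$ of an extreme tuple that has at most $j$ entries farther than $\rho$ from $t$. Put $B_{-1}(\rho)=\emptyset$.

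For such a $t$, let $d$ be its distance to the nearest of these far entries and the two ends of the word. Let $R$ be the least power of two with $R\ge\max(d,\rho)$. Then either $R=\rho$, or $t$ is $(\rho,R)$-isolated. Furthermore, the $R$-block of $t$ either lies within distance $R$ of an end or belongs to $B_{j-1}(R)$. Lemma 4 gives

$$|B_j(\rho)|\le\tilde O(1)\sum_{R}\bigl(1+|B_{j-1}(R)|\bigr),$$

where $R$ ranges over $O(\log M)$ powers of two. After $r$ applications, we see that all extreme borders lie in $\tilde O(1)$ $\rho_0$-blocks. By (2), each of these blocks contains $O(L)$ examples of class $m$.

If $p_m<1/M$, the whole word contains only $O(L)$ such examples. In either case, the extreme borders are covered by $\tilde O(1)$ stretches without class $m$.

Any fixed stretch, conditioned on having no example of class $m$, is a random word over $m-1$ classes. By the induction hypothesis and a union bound, all stretches without class $m$ have $\tilde O(1)$ extreme borders with high probability. Lemma 1 finishes the proof. ∎

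### 4.3 Extreme Borders under a Varying Class Distribution

Condition on the sorted attribute values. The labels are then independent. Let $p^{(i)}$ be the distribution of the $i$th label. Call a stretch of $\ell$ examples *calm* if

$$\bigl\|\sqrt{p^{(i)}}-\sqrt{p^{(j)}}\bigr\|\le\ell^{-1/2}$$

for all its examples $i,j$. The square roots are taken coordinatewise and the norm is Euclidean. Every part of a calm stretch is calm.

**Lemma 5.** *The conclusion of Theorem 2 holds for every calm stretch of length at most $M$.*

*Proof.* Put $b_c=\max_ip_c^{(i)}$ and $q=b/\sum_cb_c$. Then $p_c^{(i)}\le mq_c$ and $\|\sqrt b-\sqrt{p^{(i)}}\|\le\sqrt{m/\ell}$. Since $\sqrt q$ is the unit vector nearest to $\sqrt b$, we have $\|\sqrt q-\sqrt{p^{(i)}}\|\le2\sqrt{m/\ell}$. Hence

$$\sum_{c:\,q_c>0}\frac{(p_c^{(i)}-q_c)^2}{q_c}\le(1+\sqrt m)^2\,\frac{4m}{\ell}.$$

The likelihood ratio of the labels, relative to a random word with distribution $q$, therefore has second moment $(1+O(1/\ell))^\ell=O(1)$. By the Cauchy–Schwarz inequality, an event of probability $e^{-\Omega(L)}$ for that random word also has probability $e^{-\Omega(L)}$ for the stretch. ∎

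We can now prove the main result. Running times count arithmetic operations, and constant factors may depend on the distribution of the attribute.

**Theorem 3.** *For fixed $k$ and $m$, there is an algorithm that receives the class labels sorted by one attribute and returns a set of segment borders with the following properties.*

*(a) For every sample, restricting each continuous attribute to its returned set preserves the minimum error of Naïve Bayes. This holds under any upper bounds $k_i\le k$ on the numbers of intervals, with or without an upper bound on the total number of cut points.*

*(b) For a tame attribute, the set has $O(N^{1/3}\log^aN)$ elements with probability $1-e^{-\Omega(\log^2N)}$, where $a$ depends only on $k$ and $m$. If the posteriors are step functions with finitely many steps, the bound is $O(\log^aN)$.*

*(c) For a tame attribute, the expected running time is $O(N)$.*

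*Proof.* Halve $[0,N]$ recursively into stretches that share their endpoints. Give each leaf $[x,x+1]$ the list $\{x,x+1\}$. At an inner node, form the union $Y$ of the two children's lists, which takes constant time with linked lists.

If $|Y|^{2r}\le\sqrt N$, *prune* the list as follows. For each $j\le r$, find the vertices of the convex hull of the points of all $j$-tuples from $Y$. Retain only the positions occurring in these vertices. Finally, return the root's list without $0$ and $N$ and without any positions that are not segment borders.

By induction and Lemma 1, the list at $[x,y]$ contains $X[x,y]$. If it has been pruned, it equals $X[x,y]$, because the tuples from $Y$ include all extreme tuples and hence have the same hull as all tuples. Theorem 1 now gives (a).

For a tame attribute, $\sum_i\|\sqrt{p^{(i+1)}}-\sqrt{p^{(i)}}\|$ is bounded by a constant, whatever the attribute values are. Scan the examples, and start a new stretch whenever the length would exceed $N^{2/3}$ or the accumulated variation would exceed $N^{-1/3}$. This gives $W=O(N^{1/3})$ calm stretches. For step functions we can instead take $W=O(1)$. This division is used only in the analysis.

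By Lemma 5 with $M=N$, with high probability every node inside one of these stretches has polylogarithmically many extreme borders. For large $N$, induction from the leaves shows that all such inner nodes are pruned. The maximal nodes inside calm stretches cover $[0,N]$, and there are $O(W\log N)$ of them. The output is contained in the union of their lists, which proves (b).

Each vertex test is a linear program with at most $mr$ variables and $O(|Y|^r)$ constraints. In fixed dimension such a program can be solved in time linear in the number of constraints [13]. Pruning therefore costs $O(|Y|^{2r})$.

There are $O(W\log N)$ nodes not inside one of the calm stretches. They cost $O(W\sqrt N\log N)=O(N)$ in total.

If a node is pruned, the lists of both children equal their sets of extreme borders, since an unpruned inner child would already exceed the size limit. Consider a node of length $\ell$ inside a calm stretch. Lemma 5 with $M=\ell$, together with the trivial bound $|Y|\le\ell+1$, shows that its expected cost is at most a constant times a fixed power of $\log\ell$. Each level with lengths about $\ell$ has $O(N/\ell)$ nodes. Summing over the levels gives $O(N)$, which proves (c). ∎

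### 4.4 On Finding Optimal Discretizations

Any exact search over segment borders with at most $k$ intervals per attribute can be run on the sets of Theorem 3 instead.

Suppose that a fixed total of at most $K$ cut points is to be placed on $n$ tame attributes. Given the vectors $P_t$, each placement can be evaluated in constant time, since it creates at most $2^K$ regions. Taking $k=K+1$, an optimal multivariate discretization is found after sorting in expected time

$$O\bigl(nN+n^KN^{K/3}(\log N)^{O(1)}\bigr).$$

With overlapping classes, enumeration over segment borders examines $\Theta(n^KN^K)$ placements.

The next theorem shows that no preprocessing with property (a) that looks only at one attribute and the labels can improve the exponent. It suffices to consider a single cut point.

**Theorem 4.** *Let there be two classes, let $A$ be uniform on $[0,1]$, and let $\Pr(+\mid A=x)=1/4+x/2$. With high probability the sample has the following property. Any set that contains an error-minimizing single cut point of $A$, for every choice of a second three-valued attribute on the sample, has $\Omega(N^{1/3}/\log^{4/3}N)$ elements.*

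*Proof.* Put $L=\ln^2N$. With high probability, the $i$th smallest attribute value is within $L/\sqrt N$ of $i/N$ for all $i$. Also with high probability, the number of positive examples in every stretch of length $d$ is within $L\sqrt d$ of its conditional mean. Both statements follow from Hoeffding's inequality and a union bound.

For $\eta\in[0.45,0.55]$, let $F(t)$ be $\eta t$ minus the number of positive examples among the first $t$, and put $t_\eta=\lfloor(2\eta-1/2)N\rfloor$. The two estimates imply, simultaneously for all $\eta$ and $t$,

$$F(t_\eta)-F(t)=\frac{(t-t_\eta)^2}{4N}+O\bigl(L\sqrt{|t-t_\eta|}\bigr).\tag{8}$$

Let $N_+$ and $N_-$ be the class sizes, both of order $N$. Give the first value of the second attribute to $a=\lfloor N_+/2\rfloor$ positive and $b$ negative examples. Give its second value to the remaining positive examples and its third value to the remaining negative ones. Put

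$$\mu=a/N_++b/N_-,\qquad\eta=b/(\mu N_-).$$

For an interval with $\alpha$ positive and $\beta$ negative examples, $f$ in (1) equals $\mu\max\{0,\alpha-\eta(\alpha+\beta)\}$ plus a linear function. The linear part has the same total for every discretization. Thus the optimal cuts maximize

$$\max\{0,-F(t)\}+\max\{0,F(t)-F(N)\}=\max\{0,\,-F(N),\,-F(t),\,F(t)-F(N)\}.$$

Suppose $\eta\in[0.45,0.55]$. By (8), $F(t_\eta)\ge\max\{0,F(N)\}+\Omega(N)$, while $F(t)\ge\min\{0,F(N)\}-o(N)$ for all $t$. So the last term at $t_\eta$ exceeds the first three terms at every $t$. The optimal cuts are therefore the maximizers of $F$. By (8) they lie within $O((NL)^{2/3})$ of $t_\eta$.

As $b$ varies, $\eta$ passes through $[0.45,0.55]$ in steps of $O(1/N)$, and $t_\eta$ passes through $[0.4N,0.6N]$ in steps of $O(1)$. A set meeting all these neighborhoods has $\Omega(N^{1/3}L^{-2/3})$ elements. ∎

## 5 Conclusion

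For a fixed number of intervals, almost all segment borders of a noisy sample can be discarded without increasing the minimum error of Naïve Bayes. About $N^{1/3}$ candidates are sufficient, and in general necessary, and they can be found in linear expected time without examining the other attributes. Only convexity of $f$ was used in Theorem 1, so the same candidates serve for information gain and the Gini index.

The result is asymptotic. The power of the logarithm grows with $k$ and $m$, and we have not tried to minimize it or to measure the savings on real data. The size bound is proved for attributes without ties. It does not remove the exponential dependence of exact search on the number of cut points. Determining the correct logarithmic factor, and how fast $k$ may grow with $N$, remains open.
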